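# Reset-Window Limits for Populations of Latent Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodes of three observations suffice to learn to control one fixed two-state hidden process over any horizon $H$. We study how this fails when each reset draws a new $k$-state process from an unknown population. Fix $k\ge2$, binary actions and observations, and a uniform reset. For $N$ training episodes of length $L\le H/2$, put $\Lambda=(L/H)^{k/2}\min\{L,\log 2N\}$.

Every adaptive learner loses at least $c(H/L)e^{-C\Lambda}$ on some population, even against the best deterministic memoryless policy. Against that benchmark, loss $CHe^{-c\Lambda}$ is attainable, so with unlimited data the shortest window giving bounded loss has order $(H^k\log^2H)^{1/(k+2)}$.

For stopping problems with $k$ silent and two absorbing states, the benchmark is the best history-dependent policy. For $N\ge H^2$, the loss lies between $cHe^{-C\Lambda}$ and $CHe^{-c\Lambda}$. If $L/H\to\tau\in(0,1)$ and $N$ is superpolynomial but subexponential in $H$, the loss is $N^{-\gamma+o(1)}$ with $\gamma=\pi^{-1}\arcsin(\tau^{k/2})$.

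These exponents come from the corner at $1$ of the eigenvalue region of $k\times k$ stochastic matrices.

## 1 Introduction

Short episodes can support long-horizon decisions when they all probe the same mechanism. Often a reset instead brings a new patient, user, or machine, with its own dynamics. The data then describe many individuals briefly, while the policy must serve one new individual for a long time. How long must each individual be observed?

Anonymous (2026) treats a single two-state mechanism. From $N$ reset triples, the minimax deployment loss has order
$$\min\{H,\ H^{3/2}N^{-1/4},\ H^3N^{-1/2}\}.$$
That paper makes no claim about populations or general state counts. We show that its constant window cannot extend to populations. The required window is a power of $H$ that depends on the number of hidden states.

Our contributions, for fixed $k$ and in the parameter ranges of Section 3, are:

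1. **A lower bound for populations of $k$-state processes.** It is governed by
$$\Lambda=\alpha\min\{L,\log 2N\},\qquad \alpha=(L/H)^{k/2}. \tag{1}$$
It allows adaptive training and any deployment policy. Against deterministic memoryless benchmarks, a linear extrapolator attains the same exponential scale.

2. **A two-sided law against all history-dependent policies for stopping problems with $k+2$ states.** Windows of length $O(H^{k/(k+2)})$ leave linear loss for every $N$. For proportional windows and superpolynomial, subexponential budgets, we find the exact exponent of $N$.

Outside the stopping class, we do not prove an upper bound against all history-dependent policies.

## 2 Controlled population interface

A $k$-state model has stochastic matrices $T_{+1},T_{-1}$ and a vector $r\in[-1,1]^k$. Actions $A_t$ and observations $X_t$ lie in $\{-1,+1\}$, and
$$\mathbb P(X_t=x\mid S_t=j)=\frac{1+xr_j}{2},\qquad \mathbb P(S_{t+1}=j'\mid S_t=j,A_t=a)=T_a(j,j').$$
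The initial state is uniform. The reward $(1+X_t)/2$ precedes action $A_t$.

A *population* is a probability measure $\mu$ on these models. Each episode draws a model independently from $\mu$, keeps it throughout, and does not disclose it. The learner collects $N$ episodes of $L$ observations, adapting within and across episodes. It then outputs a history-dependent policy $\hat\pi$ for a fresh episode of $H$ observations. Point masses with $k=2$ and $L=3$ give the problem of Anonymous (2026).

### 2.1 Two benchmarks

Let $V_\mu(\pi)$ be the expected deployment return, and let $V_\mu^*$ be its maximum over history-dependent policies. This benchmark knows the population but not the individual. Let $V_\mu^{\rm re}$ be the maximum over the four *reactive* policies $A_t=\varphi(X_t)$. Define
$$R_k=\inf_{\rm learners}\sup_\mu\mathbb E\big[V_\mu^*-V_\mu(\hat\pi)\big],\qquad R_k^{\rm re}=\inf_{\rm learners}\sup_\mu\mathbb E\big[(V_\mu^{\rm re}-V_\mu(\hat\pi))_+\big].$$
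The learner's output is unrestricted in both risks, so $R_k\ge R_k^{\rm re}$.

### 2.2 The stopping class

A *stopping model* has $k$ running states, which emit fair signs, and two absorbing states, which always emit $+1$ and $-1$ respectively. The action *wait* moves among running states by an arbitrary stochastic matrix $T$. The action *stop* sends running state $j$ to an absorbing state whose sign has mean $v_j\in[-1,1]$. The reset is uniform on all $k+2$ states.

Let $R_k^{\rm stop}$ be the risk against $V_\mu^*$ over populations of stopping models. Then $R_{k+2}\ge R_k^{\rm stop}$.

Write $h_\mu(t)=\int uT^tv\,d\mu$, where $u$ is uniform on the running states. Given a running start, the observations before stopping are independent of the model and the hidden path. The stopping time $J$ therefore has a law determined by the policy alone. With $J=H-1$ meaning no effective stop,
$$V_\mu(\pi)=\frac H2+\frac{k}{2(k+2)}\,\mathbb E_\pi\big[(H-1-J)\,h_\mu(J)\big]. \tag{2}$$

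Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$.

## 3 Joint minimax law

**Theorem 1 (population window law).** Fix $k\ge2$. Let $H\ge16$, $2\le L\le H/2$ and $N\ge1$.

(a) For populations of $k$-state models,
$$c\,\frac HL\,e^{-C\Lambda}\le R_k^{\rm re}\le CHe^{-c\Lambda}.$$
The lower bound also holds for $R_k$.

(b) For populations of stopping models, $R_k^{\rm stop}\ge cHe^{-C\Lambda}$. If $N\ge H^2$, then also $R_k^{\rm stop}\le CHe^{-c\Lambda}$.

**Theorem 2 (exact exponent for stopping).** Fix $k\ge2$ and $\tau\in(0,1)$. Suppose $H\to\infty$, $L/H\to\tau$, $\log H=o(\log N)$ and $\log N=o(H)$. Then
$$R_k^{\rm stop}=N^{-\gamma+o(1)},\qquad \gamma=\frac1\pi\arcsin\big(\tau^{k/2}\big).$$

### 3.1 Reading the rate

At $k=2$ and $L=3$, Theorem 1(a) gives loss at least $cH$ for every $N$.

With unlimited data, $\Lambda=L^{(k+2)/2}H^{-k/2}$. The shortest window with $R_k^{\rm re}\le1$ is therefore
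$$\Theta_k\big(H^{k/(k+2)}(\log H)^{2/(k+2)}\big).$$
The powers of $H$ for two, three and four states are $1/2$, $3/5$ and $2/3$. At this scale $H/L$ is polynomially large, so the gap between the two prefactors does not affect the order of the threshold.

In the two-sided range of Theorem 1(b), the stopping loss is $o(H)$ exactly when $\Lambda\to\infty$.

**Table 1: Regimes for the stopping class ($N\ge H^2$, $L\le H/2$).**

| Budget | Loss is $o(H)$ exactly when | Obstruction |
|---|---|---|
| $\log 2N\le L$ | $H=o\big(L(\log N)^{2/k}\big)$ | Two populations differ by less than sampling noise. |
| $\log 2N\ge L$ | $H=o\big(L^{1+2/k}\big)$ | Two populations have identical training laws. |

### 3.2 Proof roadmap and lower-bound intuition

A hard individual is a noisy clock that advances around a $k$-cycle at its own speed. Its mean response is built from $e^{\theta t(\omega-1)}$ and the conjugate mode, where $\omega=e^{2\pi i/k}$. Both modes are bounded for complex times in the sector $|\arg t|\le\pi/k$. Conversely, mixtures of clocks synthesize sufficiently regular analytic functions on that sector.

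The map $t\mapsto t^{k/2}$ opens the sector into a half-plane. There, placing a zero at time $j\le L$ reduces the response at time $H$ by a factor $\exp(-O((j/H)^{k/2}))$. Erasing the whole window costs $e^{-O(\alpha L)}$. Pushing it below sampling noise costs $e^{-O(\alpha\log 2N)}$.

Training also reveals correlations, which could expose the clocks. Silent states remove this information in the stopping class. With exactly $k$ states, we cancel every higher-order difference between the two populations by randomizing the emission contrast.

### 3.3 Constructive upper

Under a reactive policy, each individual is a $k$-state Markov chain. We construct weights, independent of the chain, that approximate $T^t$ by a combination of $I,T,\dots,T^{L-2}$. By linearity, the same weights extrapolate the population's mean reward. The learner applies them to empirical means and chooses the policy with the largest estimated return. It never fits a population.

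## 4 Why the number of hidden states matters

The analytic core is a statement about matrix powers. Here and below, $\|\cdot\|$ is the maximum absolute row sum.

**Proposition 3 (stochastic matrix powers).** Fix $k\ge2$, and let $H\ge16$ and $2\le L\le H/2$. Then
$$ce^{-C\alpha L}\le\inf_P\sup_T\|T^H-P(T)\|\le Ce^{-c\alpha L},$$
where $P$ ranges over real polynomials of degree at most $L$, and $T$ over $k\times k$ stochastic matrices.

The eigenvalues of these matrices lie in a wedge of angle $\pi-2\pi/k$ at $1$. The exterior angle is $(1+2/k)\pi$, and the window exponent is the reciprocal of $1+2/k$.

## 5 Boundary and related work

The interface and the factorization of adaptive training laws follow Anonymous (2026). Its three-state obstruction concerns one pair at $H=4$ and gives no horizon law.

The closest statistical results concern populations of coins (Tian et al., 2017; Vinayak et al., 2019). In the ranges they treat, $L$ tosses of each of $N$ coins determine the bias distribution to Wasserstein error $(L\min\{L,\log N\})^{-1/2}$. This is the scale of (1) at $k=2$, and our main contribution is the different law for $k\ge3$. We borrow the idea of moment-matched populations from this literature. Work on latent MDPs instead bounds the number of mixture components (Kwon et al., 2021, 2022; Kausik et al., 2022).

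Newman and Rivlin (1976) showed that $x^H$ has approximate degree of order $\sqrt H$ on $[-1,1]$. Cowal et al. (2025) obtain that degree on complex regions with cusps. Fractional degrees arise in the Faber-polynomial analysis of matrix exponentials whose numerical range lies in a wedge (Hochbruck and Lubich, 1997), and our upper bound uses that method. The numerical range of a stochastic matrix need not lie in its eigenvalue wedge, so we supply a resolvent bound with no condition number.

Harmonic measure is a classical tool for extrapolation (see Trefethen, 2020), and Polyanskiy et al. (2017) use complex analysis to obtain minimax exponents for mixtures. The Blaschke product in Appendix B is a standard device of Müntz approximation.

## 6 Limitations

The constants depend on $k$ and are not optimized. The hard populations depend on $N,L,H$ and have no fixed transition floor. Theorem 1 determines the exponent only up to constants, and part (a) leaves a factor $L$ between the prefactors. Whether its upper bound extends from $R_k^{\rm re}$ to $R_k$ remains open.

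## 7 Conclusion

When resets also replace the individual, more episodes cannot compensate for a constant window. Bounded loss for $k$-state individuals requires a window of order at least $(H^k\log^2H)^{1/(k+2)}$. With unlimited data, that order suffices against reactive policies.

# Supplementary Material

## A A complete upper bound

### A.1 Spectra and resolvents

We use three classical facts about a $k\times k$ stochastic matrix $Q$.

- Its eigenvalues lie in $W=\{1\}\cup\{z:|\arg(1-z)|\le\pi/2-\pi/k\}$ (Dmitriev and Dynkin, 1946).
- Its eigenvalues of modulus one are roots of unity of order at most $k$ (Perron–Frobenius).
- Each entry of $\operatorname{adj}(sI+I-Q)$ is a polynomial in $s$ with nonnegative coefficients (the matrix-forest theorem; Chebotarev and Agaev, 2002).

**Lemma 4.** For $z$ outside the spectrum of $Q$,
$$\|(zI-Q)^{-1}\|\le\frac1{|z-1|}\left(1+\frac{2|z-1|}{\operatorname{dist}(z,\operatorname{spec}Q)}\right)^k.$$

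*Proof.* Put $s=z-1$ and $D(s)=\det(sI+I-Q)$. Since $Q\mathbf1=\mathbf1$, each row of the adjugate sums to $D(s)/s$. Its coefficients are nonnegative, so its norm is at most $D(|s|)/|s|$. Now divide by $|D(s)|$ and factor over the eigenvalues $z_i$, using
$$\big||s|+1-z_i\big|\le|z-z_i|+2|s|.\qquad\square$$

Put $q=k!$. Call $Q$ *admissible* if $Q=T^q$ for a $k\times k$ stochastic matrix $T$. The union of the admissible spectra is compact, lies in $W$, and meets the unit circle only at $1$.

For $k\ge3$, choose a convex polygon inside the open unit disc, symmetric about the real axis and sufficiently close to the circle. Intersect it with $W$ and take the convex hull with $1$. The resulting polygon $E$ contains every admissible spectrum. It has angle $\pi-2\pi/k$ at $1$ and otherwise lies in the open disc. For $k=2$, take $E=[0,1]$.

### A.2 The exterior map

Let $\psi$ map $\{|w|>1\}$ conformally onto the complement of $E$, with $\psi(\infty)=\infty$ and $\psi'(\infty)>0$. Symmetry gives $\psi(1)=1$. The Schwarz–Christoffel formula reads
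$$\psi'(w)=c\,(1-1/w)^{2/k}\prod_i(1-w_i/w)^{e_i},$$
where the $w_i\ne1$ are distinct points of the unit circle and $0<e_i\le1$. Put $\lambda=1+2/k$. Then
$$\psi(w)-1=(c_0+o(1))(w-1)^\lambda\quad(w\to1),\qquad c_0>0. \tag{3}$$

Let $|w|=e^\delta$ with $0<\delta\le1$, and write $x=|w-1|\ge\delta$. The last two displays give
$$|\psi(w)-1|\asymp x^\lambda,\qquad c\delta x^{\lambda-2}\le|\psi'(w)|\le Cx^{\lambda-1}.$$
Koebe's quarter theorem gives $\operatorname{dist}(\psi(w),E)\ge\delta|\psi'(w)|/4$. By Lemma 4, for admissible $Q$, the function $\Phi(w)=\psi'(w)(\psi(w)I-Q)^{-1}$ satisfies
$$\|\Phi(w)\|\le Cx^{-1}(x/\delta)^{2k}. \tag{4}$$

We also have
$$\log|\psi(w)|\le C\delta^\lambda-cx^\lambda. \tag{5}$$
To check this, fix a small constant $x_0$ and then a large constant $M$.

- If $x\le M\delta$, use $|\psi(w)-1|\le Cx^\lambda$.
- If $M\delta<x\le x_0$, then $\arg(w-1)$ is close to $\pm\pi/2$. By (3), $\psi(w)-1$ has argument close to $\pm(\pi/2+\pi/k)$, so $|\psi(w)|\le1-cx^\lambda$.
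- If $x>\max\{M\delta,x_0\}$, then $\delta<4/M$, and continuity gives $|\psi(w)|\le1-c$.

### A.3 Polynomial extrapolation

**Lemma 5.** For integers $n,d\ge1$, there is a real polynomial $P$ of degree at most $d$, with absolute coefficient sum at most $C^d$, such that every admissible $Q$ satisfies
$$\|Q^n-P(Q)\|\le C\exp\big(-cd(d/n)^{k/2}\big).$$

*Proof.* If $n\le d$, take $P(z)=z^n$. If $d(d/n)^{k/2}<1$, take $P=0$. Otherwise put $K=2k+1$ and expand at infinity:
$$(1-1/w)^{-K}\Phi(w)=\sum_{j\ge0}F_j(Q)\,w^{-j-1}.$$
Each $F_j$ is a real polynomial of degree at most $j$, independent of $Q$. It is an iterated partial sum of Faber polynomials.

By (4), the left side has norm at most $C\delta^{-2k}x^{-2}$. Cauchy's formula with $\delta=1/(j+1)$ therefore gives $\|F_j(Q)\|\le C(j+1)^K$.

The holomorphic functional calculus gives $Q^n=\sum_jb_jF_j(Q)$, where
$$b_j=\frac1{2\pi i}\oint_{|w|=e^\delta}\psi(w)^n(1-1/w)^Kw^{-j-1}\,dw.$$
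Take $\delta=c_1(d/n)^{k/2}$, so that $n\delta^\lambda=c_1^{2/k}d\delta\ge c_1^\lambda$. For a small enough constant $c_1$, (5) yields
$$|b_j|\le Ce^{d\delta/4-j\delta}\oint x^Ke^{-cnx^\lambda}|dw|\le Cn^{-(K+1)/\lambda}e^{d\delta/4-j\delta}\le C\delta^{K+1}e^{d\delta/4-j\delta}.$$
Hence $P=\sum_{j\le d}b_jF_j$ has error at most
$$Ce^{d\delta/4}\sum_{j>d}\delta^{K+1}(j+1)^Ke^{-j\delta}\le Ce^{-d\delta/4}.$$

Every point of $[0,1]$ is an eigenvalue of some admissible matrix, so $|P|\le C$ on $[0,1]$. Expanding $P$ in shifted Chebyshev polynomials bounds its coefficient sum by $C^d$. $\square$

**Lemma 6.** Under the assumptions of Theorem 1, for each $0\le t\le H$ there are real weights $c_{t,0},\dots,c_{t,L-2}$ with
$$\sum_i|c_{t,i}|\le(2N)^{1/16},\qquad\Big\|T^t-\sum_ic_{t,i}T^i\Big\|\le Ce^{-c\Lambda}$$
for every $k\times k$ stochastic $T$.

*Proof.* Let $d=\lfloor c_2\min\{L,\log2N\}\rfloor$, where $c_2\le1/(8q)$ is small enough that $C^d\le(2N)^{1/16}$ in Lemma 5. If $d=0$, then $\Lambda$ is bounded and zero weights suffice.

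Otherwise let $m=q\lfloor L/(4qd)\rfloor$, which lies in $[L/(8d),L/(4d)]$. Write $t=mn+j$ with $0\le j<m$. If $n=0$, use $T^t$ itself. If $n\ge1$, use $T^jP(T^m)$, with $P$ from Lemma 5. This has degree at most $m(d+1)-1\le L-2$. The matrix $T^m$ is admissible, and $n\le8dH/L$ gives $d(d/n)^{k/2}\ge c\Lambda$. $\square$

Taking $t=H$ and $N\ge e^L$ proves the upper bound in Proposition 3.

### A.4 The learners

**Reactive benchmark.** The bound is trivial for $N<4$. Otherwise run each reactive policy $\varphi$ for $\lfloor N/4\rfloor$ episodes. Under $\varphi$, an individual's hidden state is a Markov chain with matrix
$$T(j,j')=\sum_x\frac{1+xr_j}2\,T_{\varphi(x)}(j,j').$$
Thus $\mathbb EX_t=\int uT^tr\,d\mu$, with $u$ uniform. Apply the weights of Lemma 6 to the empirical means of $X_0,\dots,X_{L-2}$. This estimates each $\mathbb EX_t$, $t<H$, with expected absolute error at most
$$C\big(e^{-c\Lambda}+N^{1/16-1/2}\big)\le Ce^{-c\Lambda},$$
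since $\Lambda\le\log2N$. Summing over $t$ and choosing the largest of the four estimated returns proves the upper bound in Theorem 1(a).

**Stopping.** Stop at each time $t\le L-2$ in $\lfloor N/L\rfloor\ge\sqrt N$ episodes. The next observation has mean $kh_\mu(t)/(k+2)$. By Hoeffding's inequality, the expected maximum error in estimating $h_\mu$ on this range is at most $C\sqrt{\log2L}\,N^{-1/4}\le CN^{-1/8}$.

Lemma 6 then estimates $h_\mu$ on $\{0,\dots,H-1\}$ with expected maximum error at most $C(e^{-c\Lambda}+N^{-1/16})$. Choose the deterministic stopping time that maximizes the estimate of (2). This proves the upper bound in Theorem 1(b).

## B Adaptive lower bounds

We use Le Cam's two-point bound. Suppose two populations have complete training laws within total variation $1/2$, and the two nonnegative losses of every policy sum to at least $G$. Then every learner has expected loss at least $G/4$ on one of them.

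### B.1 Synthesis by clocks

Let $\omega=e^{2\pi i/k}$.

**Lemma 7.** Let $\Psi$ be analytic near $\{\operatorname{Re}y\ge0\}$ and real on the positive axis. Suppose $|\Psi^{(i)}|\le C(1+D)^i$ on that half-plane for $i=0,1,2$. Put
$$f(x)=\frac{x^{k+3}}{(1+x)^{k+5}}\,\Psi(x^{-k/2}),\qquad f(0)=0.$$
Then there are a number $1\le B\le C(1+D)^2$ and a random pair $(\theta,\xi)$, with $\theta\ge0$ and $|\xi|\le1$, such that
$$\mathbb E\operatorname{Re}\big(\xi e^{\theta t(\omega-1)}\big)=f(t)/B\qquad(t\ge0). \tag{6}$$

*Proof.* Put $\phi=\pi/k$. On the sector $|\arg x|\le\phi$, the chain rule bounds $|f|,|f'|,|f''|$ by $C(1+D)^2\min\{|x|,|x|^{-2}\}$. Two integrations by parts show that
$$\hat f(s)=\int_0^\infty f(ye^{i\phi})e^{isy}\,dy$$
satisfies $|\hat f(s)|\le C(1+D)^2/(1+s^2)$.

Let $t>0$ and $\zeta=ie^{-i\phi}$. For $x$ on the upper boundary ray, $\operatorname{Re}(\zeta(t-x))=t\sin\phi>0$, so
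$$\frac1{t-x}=\zeta\int_0^\infty e^{-s\zeta(t-x)}\,ds.$$
Insert this into Cauchy's formula for the sector. The two rays contribute complex conjugates, and Fubini's theorem gives
$$f(t)=\frac1\pi\operatorname{Re}\int_0^\infty e^{-s\zeta t}\hat f(s)\,ds.$$

Now $\omega-1=-2\bar\zeta\sin\phi$. Conjugating and rescaling gives $f(t)=\operatorname{Re}\int_0^\infty e^{\theta t(\omega-1)}d\nu(\theta)$ for a complex measure $\nu$ with total variation $\|\nu\|\le C(1+D)^2$. The identity extends to $t=0$ by continuity. Take $B=\max\{1,\|\nu\|\}$, draw $\theta$ from $|\nu|/\|\nu\|$, and set $\xi=(\|\nu\|/B)\,d\nu/d|\nu|$. $\square$

Let $\Sigma$ be the shift $j\mapsto j+1$ on $\mathbb Z/k\mathbb Z$. A *clock* with speed $\theta$ and drift $b\in[-1,1]$ has the stochastic matrix
$$U_{\theta,b}(j,j')=\Big(1-\frac1H\Big)e^{\theta(\Sigma-I)/H}(j,j')+\frac{1+b\cos(2\pi j'/k)}{kH}.$$
Start uniformly and apply deterministic drifts $b_0,b_1,\dots$. Then $m_t=\mathbb E[\omega^{S_t}\mid\theta]$ satisfies
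$$m_0=0,\qquad m_{t+1}=(1-1/H)e^{\theta(\omega-1)/H}m_t+\kappa b_t/H,$$
where $\kappa=1$ for $k=2$ and $\kappa=1/2$ otherwise. Averaging with (6) gives
$$\mathbb E\operatorname{Re}(\xi\omega^{S_t})=\frac1H\sum_{j<t}b_{t-1-j}\,g_j,\qquad g_j=\frac\kappa B\Big(1-\frac1H\Big)^jf(j/H). \tag{7}$$

### B.2 Responses hidden from the window

**Lemma 8.** Under the assumptions of Theorem 1, $\Psi$ can be chosen so that
$$|g_j|\le\varepsilon\ \ (j\le L),\qquad g_j\ge0\ \ (j>L),\qquad g_j\ge\Gamma\ \ (5H/8\le j\le H),$$
where $ce^{-C\Lambda}\le\Gamma\le1$ and $\varepsilon\le\min\{1/(3N),\Gamma/256\}$.

*Proof.* For $x\in[5/8,1]$, the point $y=x^{-k/2}$ satisfies $y\le C$ and $\alpha y\le4/5$. The rational factor in $f$ and the factor $(1-1/H)^j$ are bounded below on this range.

*Exact hiding.* If $L\le\log2N$, take
$$\Psi(y)=\prod_{j=1}^L\frac{1-(j/H)^{k/2}y}{1+(j/H)^{k/2}y}. \tag{8}$$
On the right half-plane, each factor and its first two derivatives are bounded by $1$, $2\alpha$ and $4\alpha^2$. So Lemma 7 applies with $D=\alpha L$.

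Here $f(j/H)=0$ for $0\le j\le L$, and $f(x)>0$ for $x>L/H$. Since $(1-s)/(1+s)\ge e^{-3s}$ on $[0,4/5]$, we obtain $\varepsilon=0$ and $\Gamma\ge ce^{-C\alpha L}$.

*Approximate hiding.* If $L>\log2N$, take, for a real $n\ge1$,
$$\Psi(y)=e^{-n\pi/2}\cosh\big(n\arccos(\alpha y)\big). \tag{9}$$
The boundary values of $\arccos$ across $[1,\infty)$ differ only in sign, so $\Psi$ is analytic off $(-\infty,-1/\alpha]$.

If $\operatorname{Re}z\ge-1/(2n)$, then $0\le\operatorname{Re}\arccos z\le\pi/2+1/n$, because $\operatorname{Re}\cos(a+ib)=\cos a\cosh b$. Hence $|\Psi|\le e$ on $\operatorname{Re}y\ge-1/(2n\alpha)$. By Cauchy's estimates, Lemma 7 applies with $D=n\alpha$. For positive $y$,
$$|\Psi(y)|\le e^{-n\pi/2}\ \ (\alpha y\ge1),\qquad\Psi(y)\ge\tfrac12e^{-n\arcsin(\alpha y)}\ \ (\alpha y<1). \tag{10}$$
Since $\arcsin(4/5)<1$, we may take
$$\varepsilon=e^{-n\pi/2},\qquad\Gamma=c(1+n\alpha)^{-2}e^{-n\min\{1,C\alpha\}}.$$
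Set $n=n_0+\log2N$. A sufficiently large constant $n_0$ gives all the required inequalities. $\square$

The profile (8) also proves the lower bound in Proposition 3. The number $z=e^{\theta(\omega-1)/H}$ is an eigenvalue of the stochastic matrix $e^{\theta(\Sigma-I)/H}$. For every real $P$ of degree at most $L$, (6) gives
$$\mathbb E\operatorname{Re}\big(\xi(z^H-P(z))\big)=f(1)/B\ge ce^{-C\alpha L}.$$

### B.3 The stopping pair

Define $\mu_\pm$ by drawing $(\theta,\xi)$ and setting $T=U_{\theta,1}$ and $v_j=\pm\operatorname{Re}(\xi\omega^j)$. By (7),
$$h_{\mu_\pm}(t)=\pm\frac1H\sum_{j<t}g_j.$$

**Training.** Additionally tell the learner whether each episode starts in a running state. The only population-dependent datum in an episode is then at most one sign, with mean $\pm h$ and $|h|\le\varepsilon$. Its conditional KL divergence is
$$h\log\frac{1+h}{1-h}\le4\varepsilon^2.$$
The chain rule and Pinsker's inequality bound the total variation between the adaptive training laws by $\varepsilon\sqrt{2N}$. This is below $1/2$ whenever $\varepsilon\le1/(3\sqrt N)$.

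**Deployment.** By (2), every policy has $V_{\mu_+}(\pi)+V_{\mu_-}(\pi)=H$. Never stopping gives $V_{\mu_-}^*\ge H/2$.

There are at least $H/16$ integers in $[5H/8,3H/4]$, all below $J=\lfloor7H/8\rfloor$. Thus $h_{\mu_+}(J)\ge\Gamma/16-\varepsilon\ge\Gamma/32$. Also $H-1-J\ge H/16$, so $V_{\mu_+}^*\ge H/2+cH\Gamma$.

The two losses therefore sum to at least $cH\Gamma$, which proves the lower bound in Theorem 1(b).

### B.4 The pair with exactly $k$ states

**Randomizing the contrast.** Fix a real Schwartz function $\chi$ with $\int\chi(y)e^{isy}dy=1$ for $|s|\le1$. Independently of $(\theta,\xi)$, draw $Y$ with density $|\chi'|/\|\chi'\|_1$, and put
$$\rho=\sin(Y/L),\qquad\sigma=-\operatorname{sign}\chi'(Y),\qquad\ell=\frac1{L\|\chi'\|_1}.$$
Integration by parts gives $-\int\chi'(y)e^{isy}dy=is$ for $|s|\le1$. In particular, $\|\chi'\|_1\ge1$.

If $P$ is a polynomial of degree at most $L$, then $P(\sin(y/L))$ has frequencies in $[-1,1]$. Hence
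$$\mathbb E[\sigma P(\rho)]=\ell P'(0),\qquad c/L\le\ell\le1/L,\qquad\mathbb E|\rho|\le C\ell. \tag{11}$$
This is the usual kernel form of Bernstein's derivative inequality.

Let $0<\eta\le1$. An individual of population $\mu_\pm$ has
$$r_j=\rho\operatorname{Re}(\xi\omega^j),\qquad T_a=U_{\theta,\,\pm\eta\sigma a}.$$

**Training.** Fix an action word $a$ and an observation word $x$. For given $(\theta,\xi,\rho)$ and a deterministic drift sequence $b$, the probability of $x$ is
$$p_b(x)=2^{-L}\,\mathbb E\prod_{t<L}\big(1+\rho x_t\operatorname{Re}(\xi\omega^{S_t})\big),$$
with the expectation over the hidden path. This is a polynomial in $\rho$ of degree at most $L$.

The two population probabilities differ by $\mathbb E[\sigma(p_{\eta a}(x)-p_{-\eta a}(x))]$. By (11), only the term linear in $\rho$ survives. By (7), the difference equals
$$2^{1-L}\ell\eta\sum_{t<L}\frac{x_t}H\sum_{j<t}a_{t-1-j}\,g_j,$$
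which has absolute value at most $2^{1-L}\varepsilon$.

Condition on the earlier episodes and the learner's randomness. The probability of a record $(x,a)$ is its interventional probability times the learner's action probabilities. These action factors are common to both populations, and for each $x$ they sum to one over $a$. Each episode therefore has conditional total variation at most $\varepsilon$. Coupling successive episodes bounds the total variation of the complete training laws by $N\varepsilon\le1/3$.

**Benchmark values.** Under $\mu_\pm$, use the constant action $\pm1$, which is reactive. By (7) and $\mathbb E[\sigma\rho]=\ell$, its value is
$$\frac H2+\frac{\eta\ell}{2H}\sum_{j=0}^{H-2}(H-1-j)g_j\ \ge\ \frac H2+\frac{\eta\ell}{2H}\Big(\frac H{16}\cdot\frac H8\,\Gamma-H^2\varepsilon\Big)\ \ge\ \frac H2+\frac{\eta\ell H\Gamma}{512}. \tag{12}$$

**Arbitrary deployment policies.** Fix a history-dependent policy and the variables $(\theta,\xi,\rho,\sigma)$. Regard the value under drifts $\eta\sigma A_t$ as a polynomial in $\eta$:
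$$V(\eta)=\frac H2+\frac\rho2\sum_{t<H}\mathbb E\operatorname{Re}(\xi\omega^{S_t}).$$
At $\eta=0$, the hidden state is uniform whatever the policy does, so $V(0)=H/2$.

Each transition kernel is affine in $\eta$, and its linear coefficient has norm at most $1/H$. The coefficient of $\eta^i$ in the joint law of states, observations and actions thus has total absolute mass at most $\binom{H-1}iH^{-i}\le1/i!$. Odd powers cancel in $V(\eta)+V(-\eta)$, so
$$|V(\eta)+V(-\eta)-H|\le H|\rho|(\cosh\eta-1)\le H|\rho|\eta^2.$$
Averaging and using (11) gives $V_{\mu_+}(\pi)+V_{\mu_-}(\pi)\le H+C\ell H\eta^2$.

Together with (12), the two reactive losses sum to at least $\eta\ell H(\Gamma/256-C\eta)$. Taking $\eta$ to be a small constant times $\Gamma$ makes this at least $c(H/L)\Gamma^2$. This proves the lower bound in Theorem 1(a).

## C Proof of the exact exponent

Under the assumptions of Theorem 2, every fixed power of $H$ is $N^{o(1)}$, and $e^{-cH}$ is eventually below every fixed power of $1/N$. Fix a small $\delta>0$. Constants in this appendix may also depend on $\tau$ and $\delta$.

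### C.1 Lower bound

Use the stopping pair with profile (9) and $e^{-n\pi/2}=1/(3\sqrt N)$. Equations (7) and (10) hold for every $L<H$. By Section B.3, the training laws are within total variation $1/2$.

For $(1-2\delta)H\le j\le H$, (10) gives
$$g_j\ge N^{-\gamma_\delta+o(1)},\qquad\gamma_\delta=\frac1\pi\arcsin\Big[\Big(\frac\tau{1-2\delta}\Big)^{k/2}\Big]<\frac12.$$
Every negative $g_j$ has magnitude at most $N^{-1/2}$. Stopping at $\lfloor(1-\delta)H\rfloor$ therefore gives $V_{\mu_+}^*\ge H/2+N^{-\gamma_\delta+o(1)}$. Apply the two-point bound as in Section B.3, and let $\delta\to0$.

### C.2 Upper bound

Sample the stopping times $0,\dots,L-2$ equally. Choose a population $\hat\mu$ whose response minimizes, up to $1/N$, the maximum distance to the empirical response. Output its optimal stopping time.

With probability at least $1-1/N$, the difference $\Delta=h_\mu-h_{\hat\mu}$ satisfies
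$$|\Delta(t)|\le N^{-1/2+o(1)}\qquad(t\le L-2). \tag{13}$$
By (2), it suffices to show that (13) implies $|\Delta(t)|\le N^{-\gamma+o(1)}$ for all $t<H$.

**Passing to complex time.** Fix a residue $0\le j<q$. Apply Cauchy's formula to $(T^q)^n$ on the boundary of the $1/H$-neighborhood of $E$. By Lemma 4,
$$\Delta(j+qn)=\int z^n\,d\nu(z)$$
for a complex measure $\nu$ on that contour, with total variation at most $H^C$.

The part with $|z-1|>\delta$ is at most $H^Ce^{-cn}$. The remaining part defines an entire function
$$F(t)=\int_{|z-1|\le\delta}e^{t\log z}\,d\nu(z).$$
Each such $z$ is within $1/H$ of a point $z_0\in W$ with $|z_0-1|\le2\delta$, and $-\log z_0=(1-z_0)(1+O(\delta))$. Hence $|F(t)|\le H^Ce^{C|t|/H}$ on a sector $|\arg t|\le\phi$, where $\phi=\pi/k-O(\delta)<\pi/2$ and the last implied constant is absolute. For a suitable constant $C'$, the function $G(t)=F(t)e^{-C't/H}$ is bounded by $H^C$ on this sector.

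**From integers to an interval.** By (13), $|G(n)|\le N^{-1/2+o(1)}$ at the integers in $[\delta L/q,(L-2-q)/q]$. Put
$$a=2\delta L/q,\qquad b=(1-\delta)L/q.$$
For $t\in[a,b]$, interpolate $G$ at $m=\lceil\delta\log N\rceil=o(H)$ consecutive integers surrounding $t$. The Lebesgue constant of these nodes is at most $2^m$. Cauchy's estimate on discs of radius $cH$ bounds the interpolation remainder by $H^C(Cm/H)^m$, which is eventually below $1/N$. Thus
$$|G(t)|\le N^{-1/2+\delta+o(1)}\qquad(a\le t\le b).$$

**Harmonic measure.** Let $w_I(t)$ be the probability that planar Brownian motion from $t$ hits the interval $I$ before leaving the sector. Subharmonicity of $\log|G|$ gives
$$|G(t)|\le N^{-(1/2-\delta)w_{[a,b]}(t)+o(1)}.$$

The bounded harmonic function $\frac2\pi\operatorname{Re}\arcsin\big((b/t)^{\pi/(2\phi)}\big)$ equals one on $(0,b]$ and zero on the sides of the sector. It is therefore $w_{[0,b]}(t)$. Since $w_{[a,b]}\ge w_{[0,b]}-w_{[0,a]}$, for $b\le t\le H/q$ we have
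$$w_{[a,b]}(t)\ge\frac2\pi\arcsin\Big[\Big(\frac{(1-\delta)L}H\Big)^{\frac\pi{2\phi}}\Big]-\frac2\pi\arcsin\Big[\Big(\frac{2\delta}{1-\delta}\Big)^{\frac\pi{2\phi}}\Big].$$
The right side tends to $2\gamma$ as $H\to\infty$ and then $\delta\to0$.

For large $H$, every time in $[L-1,H-1]$ has the form $j+qn$ with $b\le n\le H/q$. At these times, $|\Delta(j+qn)|\le C|G(n)|+H^Ce^{-cH}$. Together with (13), this gives $\max_{t<H}|\Delta(t)|\le N^{-\gamma+o(1)}$, uniformly over populations. The failure event contributes at most $H/N$ to the expected loss. This proves Theorem 2. $\square$
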